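# The Size of Near-Optimal Schedulers for LTL with Future Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kripke structure need not have an optimal path for a formula of LTL with future discounting. Nakagawa and Hasuo showed that it has an $\varepsilon$-optimal lasso for every margin $\varepsilon>0$. We ask how the shortest such lasso grows as $\varepsilon\to0$, with the structure and the formula fixed. Our upper bounds allow all Lipschitz quality operators, and our lower bounds use only the average operator. The worst-case size is $(\log\frac1\varepsilon)^{\Theta(1)}$ under exponential discounting, but $(\frac1\varepsilon)^{\Theta(1)}$ under a finite mixture of two or more distinct exponentials. Under hyperbolic discounting $1/(i+1)$ it can reach $\exp(\varepsilon^{-\beta})$, and the supremum of the possible exponents $\beta$ is exactly $1/3$. We also give one fixed formula, with hyperbolic discounting and averaging, for which finding even the first state of an $\varepsilon$-optimal path is EXPSPACE-hard when $\varepsilon$ is written in binary.

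## 1 Introduction

A quantitative specification ranks the behaviors of a system, and scheduling is the task of picking a highly ranked one. When the optimum can only be approached, the designer chooses a margin and pays for it with the memory of the scheduler. This paper is about that price.

**Near-Optimal Scheduling.** The logic $\mathrm{LTL}^{\mathrm{disc}}[\mathcal D,\mathcal F]$ of Almagor, Boker and Kupferman [2, 3] has truth values in $[0,1]$. Its operator $\mathsf U_\eta$ weights an event that lies $i$ steps ahead by $\eta(i)$, where $\eta$ may be any function that strictly decreases to $0$. It also has propositional quality operators such as the average $\oplus$.

With $\oplus$, threshold model checking is undecidable [3]. Nakagawa and Hasuo [11] showed that one can still compute an ultimately periodic path that is optimal up to a margin $\varepsilon$. Their method treats all discounting functions alike, by ignoring what lies beyond the *event horizon* at which $\eta$ drops to the level of the margin.

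**Our Contribution: The Price of the Margin.** Let $M(\varepsilon)$ be the size of the shortest $\varepsilon$-optimal lasso for a fixed structure and formula. One might expect its growth to be determined by the event horizon. Without quality operators, $M(\varepsilon)$ is indeed at most linear in the horizon (Prop. 3.5). With $\oplus$, the shape of $\eta$ matters as well (Thm. 4.9).

| Discounting function $\eta(i)$ | Event horizon | Worst-case $M(\varepsilon)$ |
|---|---|---|
| $c\lambda^i$ for all large $i$ | $\Theta(\log\frac1\varepsilon)$ | $(\log\frac1\varepsilon)^{\Theta(1)}$ |
| finite mixture of at least two distinct exponentials | $\Theta(\log\frac1\varepsilon)$ | $(\frac1\varepsilon)^{\Theta(1)}$ |
| $\exp(-i^b)$, with $0<b\ne1$ | $\Theta((\log\frac1\varepsilon)^{1/b})$ | $\exp\Theta((\log\frac1\varepsilon)^{1/b})$ |
| $(i+1)^{-a}$, with $a>0$ | $\Theta(\varepsilon^{-1/a})$ | $\exp(\varepsilon^{-\beta})$, with $\sup\beta=\frac1{a+2}$ |

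The upper bounds hold for every structure and every formula with Lipschitz operators. The lower bounds hold for suitable structures and formulas with $\oplus$.

The first two rows have the same horizon, yet they are exponentially far apart. A formula may use the discounts $2^{-i}$ and $3^{-i}$ side by side at polylogarithmic cost, whereas discounting by their mean can cost a power of $1/\varepsilon$. In the last row, the exponent $1/(a+2)$ is not the exponent $1/a$ of the horizon. Corresponding gaps appear in computational complexity (Thm. 4.10).

**The Role of Time Inconsistency.** Under exponential discounting, the ranking of two future events does not depend on when it is made. Under other discounting it can, as economists have known since Strotz [12]. We turn these reversals into an addressing mechanism. Consecutive positions of a path prefer consecutive events in a distant block, so each of them can read its own bit there. A fixed formula can thus compare long bit strings and force a scheduler to count in binary.

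**Related Work.** The closest work is [11]. For exponential discounting with $\oplus$, it gives an EXPSPACE algorithm, with the formula as part of the input. Its stated estimates yield lassos of doubly exponential size. It gives no lower bounds on size and no complexity bounds for other discounting functions. Alur et al. [4] consider formulas in which all temporal operators are exponentially discounted. For Markov decision processes they obtain $\varepsilon$-optimal policies that remember the first $O(\log\frac1\varepsilon)$ letters. We know of no earlier lower bounds on scheduler size for non-exponential discounting in this logic.

Memory as a function of precision has been studied for finite-horizon games [7], time-decayed stream aggregates [8] and monitors of discounted sums [6]. For additive rewards, hyperbolic discounting can be approximated through mixtures of exponentials [9]. The operator $\mathsf U_\eta$ is not linear in $\eta$, and here mixtures already behave differently from their components.

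We borrow several ideas. Comparing distances by means of $\oplus$ comes from the undecidability proof in [3], and guessing the values of subformulas comes from [2]. We also use the alternating-color technique [10], the monotonicity of minima in Monge arrays [1], and the interpolation argument behind entropy bounds for convex functions (cf. [5]).

**Organization of the Paper.** After the definitions in §2, we prove upper bounds in §3 and lower bounds in §4. The latter section also contains the main theorem and the complexity results. We conclude in §5. Longer proofs are in Appendix A.

**Notations and Terminologies.** A *computation* is an infinite word $\pi$ over the subsets of a finite set of atomic propositions. Its suffix from position $t\ge0$ is $\pi^t$. A *Kripke structure* $\mathcal K$ has a finite set $W$ of labeled states and a left-total transition relation. As in [11], a path may start in any state. We evaluate formulas on paths through their labels. Asymptotic statements concern margins tending to $0$. Hidden constants may depend on the formula, including its operators and discounting functions.

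## 2 The Logic $\mathrm{LTL}^{\mathrm{disc}}[\mathcal D,\mathcal F]$, and the Size of Its Schedulers

**Definition 2.1 (discounting function [3]).** A *discounting function* is a strictly decreasing $\eta:\mathbb N\to[0,1]$ with limit $0$. We call it *eventually exponential* if $\eta(i+1)=\lambda\eta(i)$ for some $\lambda$ and all large $i$. For $a>0$, the *hyperbolic* discounting function is $\mathrm{hyp}_a(i)=(i+1)^{-a}$.

**Definition 2.2 (syntax and semantics [3, 11]).** Let $\mathcal D$ be a set of discounting functions and $\mathcal F$ a set of functions $[0,1]^k\to[0,1]$. Formulas are given by

$$\varphi::=\mathtt{True}\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf U_\eta\,\varphi\mid f(\varphi,\dots,\varphi),$$

with $\eta\in\mathcal D$ and $f\in\mathcal F$. The value $[\![\pi,\varphi]\!]$ of an atomic formula is $0$ or $1$ as usual. Negation is $1-x$, conjunction is minimum, $\mathsf X$ shifts by one position, and $f$ is applied to the values of its arguments. With $x_j=[\![\pi^j,\psi_1]\!]$ and $y_i=[\![\pi^i,\psi_2]\!]$,

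$$[\![\pi,\psi_1\,\mathsf U_\eta\,\psi_2]\!]=\sup_{i\ge0}\ \min\Bigl\{\eta(i)y_i,\ \min_{j<i}\eta(j)x_j\Bigr\}.$$

For $\mathsf U$ the factors $\eta(\cdot)$ are omitted. We use the standard abbreviations $\mathtt{False},\vee,\mathsf F,\mathsf G$.

Throughout, $\mathcal D$ is finite and **every operator in $\mathcal F$ is Lipschitz**. The main example is $x\oplus y=(x+y)/2$. An *LTL formula* is one without $\mathsf U_\eta$ and $f$. The *event horizon* $H(\delta)$ is the least $n\ge2$ such that $\eta(n)\le\delta$ for all $\eta\in\mathcal D$.

**Definition 2.3 (scheduler size).** Let $\mathrm{opt}(\mathcal K,\varphi)$ be the supremum of $[\![\xi,\varphi]\!]$ over the paths $\xi$ of $\mathcal K$. A path is *$\varepsilon$-optimal* if its value is at least $\mathrm{opt}(\mathcal K,\varphi)-\varepsilon$. A *lasso* is a path $uv^\omega$, and its size is $|u|+|v|$. We write $M_{\mathcal K,\varphi}(\varepsilon)$ for the least size of an $\varepsilon$-optimal lasso.

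A lasso of size $m$ can be generated with $m$ memory states. Conversely, a deterministic scheduler with $m$ memory states generates a lasso of size at most $m|W|$. So $M_{\mathcal K,\varphi}$ measures memory up to the factor $|W|$.

## 3 Profiles and Upper Bounds

To shorten a path we must know what its past can observe about its future. For $\psi=\psi_1\,\mathsf U_\eta\,\psi_2$, an observer $k$ steps in the past sees

$$f_{\pi,\psi}(k)=\sup_{i\ge0}\ \min\Bigl\{\eta(k+i)y_i,\ \min_{j<i}\eta(k+j)x_j\Bigr\}.$$

This is the value of the shifted formula $\psi_1\,\mathsf U_{\eta^{+k}}\,\psi_2$ of [3]. We have $f_{\pi,\psi}(0)=[\![\pi,\psi]\!]$, $\ f_{\pi,\psi}(k)\le\eta(k)$, and

$$f_{\pi,\psi}(k)=\max\bigl\{\eta(k)y_0,\ \min\{\eta(k)x_0,\ f_{\pi^1,\psi}(k+1)\}\bigr\}.\tag{1}$$

Restricting the supremum to $i<H(\delta)$ changes it by at most $\delta$. We call this *truncation*.

**Definition 3.1 (profile).** Fix $\varphi$. The *profile* of $\pi$ consists of the values $[\![\pi,\psi]\!]$ of all subformulas, together with the values $f_{\pi,\psi}(k)$, $k\in\mathbb N$, of all discounted untils. Let $T(\delta)$ be the least number of classes in a partition of all computations such that, within each class, profiles differ by at most $\delta$ in every coordinate.

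**Lemma 3.2 (splicing).** There is a constant $C$, depending only on $\varphi$, such that for all $\mathcal K$ and $\delta>0$,
$$M_{\mathcal K,\varphi}(C\delta)\le C\,|W|\,H(\delta)\,T(\delta).$$

The proof (Appendix A.1) cuts a near-optimal path and rejoins it at positions with similar profiles. A lasso passes through infinitely many such seams, so their errors must not accumulate. For discounted operators we ensure this by keeping the seams a full horizon apart. For undiscounted ones we use the fact that rounding commutes with minimum and maximum.

**Lemma 3.3 (counting profiles).** There is a constant $C$, depending only on $\varphi$, such that the following hold for $0<\delta\le\frac12$.

1. $T(C\delta)\le2^{CH(\delta)}$.
2. If all of $\mathcal D$ is eventually exponential, then $T(C\delta)\le H(\delta)^C$.
3. If $\mathcal D=\{\mathrm{hyp}_a\}$, then $\log T(C\delta)\le C\delta^{-1/(a+2)}\log\frac1\delta$.

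The proof is in Appendix A.2. The reason for item 3 is that, after a change of variable, the truncated function $k\mapsto f_{\pi,\psi}(k)$ is first concave and then convex. Few interpolation points therefore describe it. Combining the two lemmas gives our upper bounds.

**Theorem 3.4 (upper bounds).** Let $\varphi$ have Lipschitz quality operators. For some constant $C$ and every $\mathcal K$:

1. $M_{\mathcal K,\varphi}(\varepsilon)\le|W|\cdot2^{O(H(\varepsilon/C))}$.
2. If all of $\mathcal D$ is eventually exponential, then $M_{\mathcal K,\varphi}(\varepsilon)\le|W|\cdot(\log\frac1\varepsilon)^{O(1)}$.
3. If $\mathcal D=\{\mathrm{hyp}_a\}$, then $M_{\mathcal K,\varphi}(\varepsilon)\le|W|\cdot\exp O(\varepsilon^{-1/(a+2)}\log\frac1\varepsilon)$. ∎

Without quality operators the bound is much smaller, whatever the discounting functions are (Appendix A.3).

**Proposition 3.5.** For fixed $\mathcal K$ and a fixed formula $\varphi$ of $\mathrm{LTL}^{\mathrm{disc}}[\mathcal D,\emptyset]$, we have $M_{\mathcal K,\varphi}(\varepsilon)=O(H(\varepsilon))$.

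## 4 Lower Bounds in Presence of $\oplus$

All formulas constructed in this section belong to $\mathrm{LTL}^{\mathrm{disc}}[\{\eta\},\{\oplus\}]$ for a single $\eta$.

### 4.1 Rule Systems

**Definition 4.1 (rule system).** A *rule system* $S$ consists of an LTL formula $\chi$ and finitely many rules of the form "where $\gamma$ holds, $\alpha\ge\beta+\beta'$". The guard $\gamma$ is an LTL formula, and $\alpha,\beta,\beta'$ are formulas. A computation satisfies $S$ *with slack* $\delta$ if it satisfies $\chi$ and, at every position where a guard holds, the values obey $\alpha\ge\beta+\beta'-\delta$. An equation $\alpha=\beta$ abbreviates two rules.

With fresh propositions $\mathit{init}$ and $\mathit{acc}$, put

$$\varphi_S=(\mathtt{True}\oplus\mathtt{False})\wedge\mathit{init}\wedge\mathsf{GF}\mathit{acc}\wedge\chi\wedge\bigwedge_{\text{rules}}\mathsf G\Bigl(\neg\gamma\vee\bigl((\alpha\oplus\mathtt{False})\oplus\neg(\beta\oplus\beta')\bigr)\Bigr).$$

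Let $\mathcal A$ be a nondeterministic Büchi automaton, with dead ends removed. The states of the structure $\mathcal K_{\mathcal A}$ are the transitions of $\mathcal A$, and its edges join consecutive transitions. Each state is labeled by its letter, by $\mathit{init}$ if its source is initial, and by $\mathit{acc}$ if its source is accepting.

**Lemma 4.2.** Suppose $\mathcal A$ accepts a computation that satisfies $S$ with slack $0$, and let $\varepsilon<\frac12$. Then every $\varepsilon$-optimal path for $(\mathcal K_{\mathcal A},\varphi_S)$ is an accepting run of $\mathcal A$ on a computation that satisfies $S$ with slack $4\varepsilon$.

*Proof.* The averaged expression of a rule has value $\frac12+\frac14(\alpha-\beta-\beta')$. Hence the optimal value is $\frac12$. A path of value at least $\frac12-\varepsilon>0$ satisfies the Boolean conjuncts, and it satisfies each rule up to $4\varepsilon$. ∎

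Write $\theta(d)=\eta(d-1)$ for $d\ge1$. Let $b,e$ be propositional formulas. Suppose that the current position is $t$, and that the first later position satisfying $e$ is $t+d$. Let $w_s$ be the value of a formula $w$ at position $s$, and put
$$E=\{\theta(k)\,w_{t+k}\mid 0<k<d,\ b\text{ holds at }t+k\}.$$
The following values are immediate from Def. 2.2.

| Abbreviation | Formula | Value at $t$ |
|---|---|---|
| $\mathsf{Next}_e\,w$ | $\mathsf X(\neg e\ \mathsf U\ (e\wedge w))$ | $w_{t+d}$ |
| $\mathsf{Disc}_e\,w$ | $\mathsf X(\neg e\ \mathsf U_\eta\ (e\wedge w))$ | $\theta(d)\,w_{t+d}$ |
| $\mathsf{Min}_e(b,w)$ | $\mathsf X((\neg b\vee w)\ \mathsf U_\eta\ e)$ | $\min(E\cup\{\theta(d)\})$ |
| $\mathsf{Max}_e(b,w)$ | $\mathsf X(\neg e\ \mathsf U_\eta\ (b\wedge w))$ | $\max(E\cup\{0\})$, if $b$ fails at $t+d$ |

We write $\mathsf{Len}_e$ for $\mathsf{Disc}_e\mathtt{True}$, whose value is $\theta(d)$. Comparing such values already shows that the degree in Thm. 3.4(2) is unbounded (Appendix A.4).

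**Proposition 4.3.** For every eventually exponential $\eta$ and every $d\ge1$, there are $\mathcal K$ and $\varphi$ with $M_{\mathcal K,\varphi}(\varepsilon)=\Omega((\log\frac1\varepsilon)^d)$.

### 4.2 Copiers

From now on, $\chi$ includes the following *layout* conditions, all expressible in LTL.

- The propositions $\mathit{stage}$, $\mathit{block}$ and $\mathit{cell}$ hold at position $0$ and infinitely often, and each implies the next. They mark the starts of *stages*, *blocks* and *cells*.
- Every stage has at least seven blocks. All but its last six are *active*, and a proposition records this.
- Every position is colored with the index of its block modulo $7$.

By splitting a rule into cases, we may let it depend on the letter at the current position. For $1\le c\le6$, the colors then give propositional formulas $\mathit{in}_c$ and $\mathit{start}_c$ that identify the $c$-th block after the current one and its first position.

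Each block $B$ carries two bit strings $P(B)$ and $Q(B)$, read from propositions $p$ and $q$ at the starts of its cells. A *table of width* $N$ is a sequence $u_0,\dots,u_l$ in $\{0,1\}^N$ with $l\ge1$. A stage *displays* this table if it has $l$ active blocks, the $k$-th of which has $P=u_{k-1}$ and $Q=u_k$. Stages are numbered $n_0,n_0+1,\dots$ for a convenient $n_0$.

**Definition 4.4 (copier).** A rule system is a *copier* with widths $N_n$ and sensitivities $\sigma_n\in(0,1]$, for $n\ge n_0$, if it has two properties.

- *Completeness.* For any tables of widths $N_{n_0},N_{n_0+1},\dots$, some computation with slack $0$ displays them in its successive stages.
- *Soundness.* In every computation with slack smaller than $\sigma_n$, stage $n$ displays a table of width $N_n$.

**Lemma 4.5.** For every copier $S$ there is a structure $\mathcal K$ such that $M_{\mathcal K,\varphi_S}(\varepsilon)\ge2^{N_n}$ whenever $4\varepsilon<\sigma_n$.

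*Proof.* Read bit strings as binary numbers. Let $\mathcal A$ check, in each stage, that the first active block has $P=0$, that the last has $Q=0$, and that every active block has $Q=P+1$ with overflow discarded. By completeness, Lem. 4.2 applies. By soundness, all $2^{N_n}$ strings occur as $P(B)$ in stage $n$ of an $\varepsilon$-optimal path. The path thus has at least $2^{N_n}$ distinct suffixes, while a lasso of size $m$ has at most $m$. ∎

### 4.3 A Copier for Strictly Monotone Discount Rates

Put $\Delta(i)=\eta(i-1)\eta(i+1)-\eta(i)^2$. It vanishes for exponential discounting. The hypothesis of the next theorem says that the ratio $\eta(i+1)/\eta(i)$ is eventually strictly monotone. In that case, a product of two discounts over a fixed total distance has its extremum at the *midpoint*, which we use as an address.

**Theorem 4.6 (midpoint copier).** Suppose that $\Delta(i)>0$ for all $i\ge i_0$, or that $\Delta(i)<0$ for all $i\ge i_0$, where $i_0\ge1$. Then there is a copier with
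$$N_n=n,\qquad\sigma_n=\min\{|\Delta(i)|\mid i_0\le i\le6n\}.$$
Consequently, with $h(\varepsilon)=\min\{i\ge i_0\mid|\Delta(i)|\le\varepsilon\}$, there are $\mathcal K$ and $\varphi$ such that $\log_2M_{\mathcal K,\varphi}(\varepsilon)\ge h(4\varepsilon)/6-1$ for all small $\varepsilon$.

*Proof.* Let $n_0=i_0+2$. The formula $\chi$ requires cells to have length $2$, the first block to have length $2n_0$, and all blocks to have length at least $2n_0$.

*Lengths.* At a block start we impose
$$\mathsf{Len}_{\mathit{block}}=\mathsf{Next}_{\mathit{block}}\mathsf{Len}_{\mathit{block}}.$$
If the next block starts a stage, the right side is instead $\mathsf{Next}_{\mathit{block}}\mathsf{XX}\,\mathsf{Len}_{\mathit{block}}$. These rules hold with slack $0$ when every block of every stage $k$ has length $2k$.

Suppose a block of correct length $L\le2n$ is followed by one of wrong length. The rule is then violated by at least
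$$\min\{\eta(L-2)-\eta(L-1),\ \eta(L-1)-\eta(L)\}.$$
This is at least $\sigma_n$, because $\Delta(i)\le\eta(i-1)-\eta(i)$ and $-\Delta(i)\le\eta(i)-\eta(i+1)$. So slack below $\sigma_n$ forces correct lengths through stage $n$.

*Reading.* Let $\mathsf{Ext}$ be $\mathsf{Min}$ if $\Delta$ is eventually positive, and $\mathsf{Max}$ otherwise. Let $\mathit{mem}$ be a fresh proposition. At each cell start of an active block, and for $c\in\{2,3\}$, impose

$$\mathsf{Ext}_{\mathit{start}_{c+1}}\bigl(\mathit{in}_c\wedge(\mathit{mem}=v_c),\ \mathsf{Len}_{\mathit{start}_{2c}}\bigr)=\mathsf{Ext}_{\mathit{start}_{c+1}}\bigl(\mathit{in}_c,\ \mathsf{Len}_{\mathit{start}_{2c}}\bigr),\tag{2}$$

where $v_2$ and $v_3$ are the current values of $p$ and $q$.

Assume that the blocks of the stage have length $L=2n$, and consider the cell at offset $2i$, where $0\le i<n$. Put $D=cL-i$. The position at offset $j$ in the $c$-th later block contributes
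$$\Pi(j)=\theta(cL+j-2i)\,\theta(cL-j)=\theta\bigl(D+(j-i)\bigr)\,\theta\bigl(D-(j-i)\bigr).$$
For $0\le j\le L$ both arguments are at least $L$, and in this range the ratios $\theta(d+1)/\theta(d)$ are strictly monotone. Hence $\Pi(j)$ strictly increases with $|j-i|$ in the case of $\mathsf{Min}$, and strictly decreases in the case of $\mathsf{Max}$.

So the extremum is $\Pi(i)$, and every other $\Pi(j)$ differs from it by at least $|\Delta(D-1)|\ge\sigma_n$. The additional term in $\mathsf{Ext}$ does not reduce this gap. For $\mathsf{Min}$ it is $\theta(D+L-i)\ge\Pi(L)$, and for $\mathsf{Max}$ it is $0\le\Pi(L)$.

Thus (2) holds exactly if $\mathit{mem}=v_c$ at offset $i$ of the $c$-th later block. Otherwise it fails by at least $\sigma_n$. The rules therefore say that $\mathit{mem}$ spells $P(B)$ in the first half of block $B+2$, and $Q(B)$ in the first half of block $B+3$. Such a labeling exists if and only if $Q(B)=P(B+1)$ for all consecutive active blocks. This proves soundness and completeness.

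The last claim follows from Lem. 4.5, applied to the largest $n$ with $6n<h(4\varepsilon)$. ∎

### 4.4 A Sharper Copier for Hyperbolic Discounting

For $\mathrm{hyp}_a$ we have $\Delta(i)=\Theta(i^{-2a-2})$, so Thm. 4.6 gives only the exponent $1/(2a+2)$. The loss comes from multiplying two long-distance discounts. We replace one of them by a weight that is stored inside a short cell. The next lemma shows that a cell can store a weight to any fixed polynomial precision (Appendix A.5).

**Lemma 4.7 (weights).** Let $\eta=\mathrm{hyp}_a$ and $z_n=\lfloor n/2\rfloor^{-a}$. For every $K>0$ there is a formula $w$ with the following property. For all large $n$ and all $x\in[z_n,e^az_n]$, there is a word of length $n$ such that $w$ has a value within $n^{-K}$ of $x$ on every computation beginning with that word.

We do not force the scheduler to store particular weights. Instead, a rule requires that the cell preferred by each reading cell has the same index parity and carries the right bit. For any positive weights, the preferred cell moves monotonically with the reading cell. The parity condition then makes the two indices equal. Appendix A.6 gives the construction.

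**Proposition 4.8 (hyperbolic copier).** For $\eta=\mathrm{hyp}_a$ and every integer $r\ge1$, there is a copier with $N_n=n^r$ and $\sigma_n\ge n^{-r(a+2)-3a}$.

**Theorem 4.9 (main theorem).** Let $\eta$ be a discounting function, and write $M=M_{\mathcal K,\varphi}(\varepsilon)$. Each upper bound below holds for every fixed $\mathcal K$ and every formula of $\mathrm{LTL}^{\mathrm{disc}}[\{\eta\},\mathcal F]$ with Lipschitz $\mathcal F$. Each lower bound holds, for all small $\varepsilon$, for some $\mathcal K$ and some formula of $\mathrm{LTL}^{\mathrm{disc}}[\{\eta\},\{\oplus\}]$.

1. Let $\eta$ be eventually exponential. Then $M\le(\log\frac1\varepsilon)^{O(1)}$, and for every $d$ there is an instance with $M=\Omega((\log\frac1\varepsilon)^d)$.
2. Let $\eta(i)=\sum_kP_k(i)\lambda_k^i$ be a finite sum with real polynomials $P_k$ and $\lambda_k\in(0,1)$, not of the form $c\lambda^i$. Then the worst case is $\log M=\Theta(\log\frac1\varepsilon)$.
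3. Let $\eta(i)=\exp(-i^b)$ with $0<b\ne1$. Then the worst case is $\log M=\Theta((\log\frac1\varepsilon)^{1/b})$.
4. Let $\eta=\mathrm{hyp}_a$. Then $\log M=O(\varepsilon^{-1/(a+2)}\log\frac1\varepsilon)$, and for every $\beta<1/(a+2)$ there is an instance with $\log M\ge\varepsilon^{-\beta}$.

*Proof.* The upper bounds follow from Thm. 3.4. The lower bound in item 1 is Prop. 4.3.

In item 2, $\Delta$ is again a finite sum of the same form. It is not identically zero, since otherwise $\eta$ would be geometric. Its dominant term gives $\Delta(i)\sim c\,i^k\mu^i$ with $c\ne0$ and $0<\mu<1$. So Thm. 4.6 applies, with $h(\varepsilon)=\Omega(\log\frac1\varepsilon)$.

In item 3, $\Delta(i)=\eta(i)^2(e^{-\kappa_i}-1)$, where $\kappa_i=(i+1)^b-2i^b+(i-1)^b\sim b(b-1)i^{b-2}$. For large $i$ the sign is constant and $|\Delta(i)|\ge\eta(i)^3$. So Thm. 4.6 applies, with $h(\varepsilon)=\Omega((\log\frac1\varepsilon)^{1/b})$.

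In item 4, Prop. 4.8 and Lem. 4.5 give $\log M=\Omega(\varepsilon^{-r/(r(a+2)+3a)})$. Choose $r$ so that $r/(r(a+2)+3a)>\beta$. ∎

### 4.5 Complexity

The formula $\varphi_S$ does not depend on $\mathcal A$. We can therefore replace the counter of Lem. 4.5 by a Turing machine without changing the formula (Appendix A.7). Space bounds below do not count the write-only output.

**Theorem 4.10 (complexity for a fixed formula).** Fix a formula of $\mathrm{LTL}^{\mathrm{disc}}[\mathcal D,\{\oplus\}]$. Given $\mathcal K$ and a rational $\varepsilon$ in binary, an $\varepsilon$-optimal lasso can be computed

1. in polynomial time, if $\mathcal D$ consists of functions $\lambda^i$ with rational $\lambda$;
2. in polynomial space, if $\mathcal D$ consists of the function $(2^{-i}+3^{-i})/2$;
3. in exponential space, if $\mathcal D=\{\mathrm{hyp}_1\}$.

In cases 2 and 3 there is a fixed formula for which returning the first state of an $\varepsilon$-optimal path is PSPACE-hard and EXPSPACE-hard, respectively.

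## 5 Conclusions and Future Work

In presence of averaging, the event horizon does not determine the memory of a near-optimal scheduler. Exponential discounting keeps that memory polylogarithmic in $1/\varepsilon$. A strictly monotone discount rate lets a formula address individual future events, and we determined the resulting cost for the families in Thm. 4.9. Two questions remain open.

**The Hyperbolic Endpoint.** We obtained $1/(a+2)$ as a supremum over formulas. We do not know whether a single formula with $\oplus$ attains it.

**Oscillating Discount Rates.** Thm. 4.6 needs $\Delta$ to have an eventually constant sign. Discounting functions for which the sign changes infinitely often, as can happen for linear recurrences with complex roots, are not classified here.

## A Omitted Proofs

We repeatedly use the fact that minima, maxima and suprema change by at most $\delta$ when each argument does. We write $|\varphi|$ for the number of subformulas, and $H$ for $H(\delta)$.

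### A.1 Proof of Lem. 3.2

Fix a $\delta$-optimal path $\xi$ and a partition with $T(\delta)$ classes. The *type* of a position consists of its state, the class of its suffix, and the values of all subformulas rounded down to multiples of $\delta$. Within a class, each subformula has at most two rounded values. So there are at most $\nu=2^{|\varphi|}|W|T(\delta)$ types.

For a subformula $\psi=\psi_1\,\mathsf U\,\psi_2$, let $x_t,y_t,z_t$ be the rounded values of $\psi_1,\psi_2,\psi$ at $t$. Rounding is monotone, so
$$z_t=\max\{y_t,\min\{x_t,z_{t+1}\}\}.\tag{3}$$
Call $t$ *settling* for $\psi$ if $y_t\ge z_t-\delta$. There are infinitely many settling positions. Otherwise $y_t\le z_t-2\delta$ from some $t_0$ on, so the unrounded values satisfy $Y_t\le Z_t-\delta$ for $t\ge t_0$. This contradicts $\sup_{t\ge t_0}Z_t\le\sup_{t\ge t_0}Y_t$.

**The lasso.** Regard each segment $[sH,(s+1)H)$ of $\xi$ as an edge from the type of $sH$ to the type of $(s+1)H$. All sufficiently late edges lie in one strongly connected component of this graph. Choose one late edge. In addition, for each undiscounted until, choose a late edge that contains a settling position.

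Join the chosen edges into a closed walk by shortest connections, and reach this walk by a shortest connection from the type of position $0$. Concatenating the corresponding segments gives a lasso $\xi'$ of size at most $(|\varphi|+2)\nu H$.

Let $o(t)$ be the position of $\xi$ from which position $t$ of $\xi'$ was copied. Then $o(0)$ has the type of $0$, and
$$o(t+1)\text{ has the same type as }o(t)+1.\tag{4}$$
In particular, $\xi'$ is a path of $\mathcal K$.

**The values.** We show by induction on $\psi$ that its values at $t$ in $\xi'$ and at $o(t)$ in $\xi$ differ by $O(\delta)$, uniformly in $t$. Atomic formulas agree. Negation, conjunction and the quality operators are Lipschitz. For $\mathsf X$, use (4).

Let $\psi=\psi_1\,\mathsf U_\eta\,\psi_2$, and let $t+k$ be the first segment start after $t$ in $\xi'$. Unfold (1) $k$ times in both paths. By induction, the resulting terms agree up to $O(\delta)$, except possibly for the two tails. These satisfy
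$$f_{\xi'^{\,t+k},\psi}(k)=f_{\xi^{o(t+k)},\psi}(k)+O(\delta)=f_{\xi^{o(t)+k},\psi}(k)+O(\delta).$$
The first equality follows from truncation and induction, because a whole segment of length $H$ was copied. The second follows from (4).

Let $\psi=\psi_1\,\mathsf U\,\psi_2$, and put $x'_t=x_{o(t)}$, $y'_t=y_{o(t)}$ and $z'_t=z_{o(t)}$. By (4), these sequences satisfy (3). By induction, the value of $\psi$ at $t$ in $\xi'$ is within $O(\delta)$ of
$$u_t=\sup_{s\ge t}\min\Bigl\{y'_s,\ \min_{t\le j<s}x'_j\Bigr\}.$$
Unfolding (3) gives $u_t\le z'_t$.

Conversely, let $s\ge t$ be least with $y'_s\ge z'_s-\delta$. It exists by the choice of the closed walk. For $t\le j<s$ we have $y'_j<z'_j$, hence $z'_j=\min\{x'_j,z'_{j+1}\}$. It follows that $x'_j\ge z'_t$ for these $j$, and that $z'_s\ge z'_t$. So $u_t\ge z'_t-\delta$.

This completes the induction. Taking $\psi=\varphi$ and $t=0$ shows that $\xi'$ is $O(\delta)$-optimal. ∎

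### A.2 Proof of Lem. 3.3

It suffices to find $O(\delta)$-nets of the stated sizes for the set of profiles.

Define finite sets $V(\psi)$ as follows. For atomic $\psi$ take $\{0,1\}$. For $\neg$, $\wedge$ and quality operators, apply the operation to the sets of the arguments. Put $V(\mathsf X\psi)=V(\psi)$, $\ V(\psi_1\,\mathsf U\,\psi_2)=V(\psi_1)\cup V(\psi_2)$, and
$$V(\psi_1\,\mathsf U_\eta\,\psi_2)=\{0\}\cup\{\eta(i)v\mid i<H,\ v\in V(\psi_1)\cup V(\psi_2)\}.$$
Each set has $H^{O(1)}$ elements. A supremum of minima lies in the closure of the set of its terms. By induction, every $[\![\pi,\psi]\!]$ and every $f_{\pi,\psi}(k)$ is therefore within $O(\delta)$ of $V(\psi)$.

**Item 1.** We claim that, for all $n\ge1$, the vectors $([\![\pi^t,\psi]\!])_{t<n}$ have an $O(\delta)$-net of size $2^{O(n+H)}$, with constants independent of $n$. We use induction on $\psi$.

- An atomic formula has at most $2^n$ vectors.
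- For propositional operations, take products of nets.
- For $\mathsf X$, use length $n+1$.
- For $\mathsf U$, the vector is obtained by minima and maxima from the vectors of the operands and the value at position $n$. The latter has a net of size $H^{O(1)}$.
- For $\mathsf U_\eta$, truncate and use the vectors of the operands of length $n+H$.

By truncation, the vectors of length $H$ determine the whole profile up to $O(\delta)$.

**Item 2.** If $\eta(i+1)=\lambda\eta(i)$ for $i\ge k_0$, then $f_{\pi,\psi}(k)=\lambda^{k-k_0}f_{\pi,\psi}(k_0)$ for $k\ge k_0$. So it suffices to approximate a constant number of coordinates, each with $H^{O(1)}$ choices.

**Item 3.** Fix a discounted until. Truncate it, and replace all operand values below $\delta$ by $\delta$. This changes $f_{\pi,\psi}$ by at most $2\delta$. Regard the result as a function $F$ of the real variable $s=k+1\ge1$, and put $g=F^{-1/a}$. With $X_j=x_j^{-1/a}\ge1$ and $Y_j=y_j^{-1/a}\ge1$,
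$$g(s)=\min\Bigl\{Y_0s,\ \max\bigl\{X_0s,\ \min\{Y_1(s+1),\ \dots\ Y_{H-1}(s+H-1)\dots\}\bigr\}\Bigr\}.$$
Thus $g$ is piecewise linear and increasing, $g(s)\ge s$, and $g(s)/s$ is nonincreasing.

*Claim: the successive slopes of $g$ are first nonincreasing and then nondecreasing.*

Build $g$ from the inside out. Each step combines a line $\ell(s)=Z(s+j)$ with a function $g_0$ whose pieces have the form $Z'(s+j')$ with $j'\ge j$. So $g_0/\ell$ is nonincreasing: we have $g_0\ge\ell$ on an initial interval, and $g_0\le\ell$ afterwards.

Taking the minimum replaces an initial part of $g_0$ by $\ell$, and the slope does not increase at the junction. Taking the maximum replaces a final part by $\ell$, and the slope does not decrease at the junction. Both operations preserve the claimed shape.

On an interval $[d,2d]$, the slopes of $g$ lie in $[0,g(d)/d]$. By the claim, their total variation is at most $2g(d)/d$. Since $F'=-a\,g^{-a-1}g'$ and $g^{-a-1}$ is decreasing, the total variation of $F'$ on this interval is at most
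$$3a\,g(d)^{-a}/d\ \le\ 3a\,d^{-a-1}=:A_d.$$
For integer $d$, the absolute second differences of $F$ at the integers in $(d,2d)$ therefore sum to at most $A_d$.

We now choose integer interpolation knots. Let $d_0$ be the least power of two with $d_0\ge\delta^{-1/(a+2)}$, and make $1,\dots,d_0$ knots. For each power of two $d$ with $d_0\le d\le H$, let $m_d=\lceil(\delta d^a)^{-1/2}\rceil$. Note that $m_d\le d$. Choose $O(m_d)$ knots in $[d,2d]$, including its ends, so that:

- consecutive knots are at most $2d/m_d$ apart;
- the absolute second differences strictly between consecutive knots sum to at most $A_d/m_d$.

For the second condition, place a knot whenever the running sum passes a multiple of $A_d/m_d$.

Linear interpolation then has error at most $2dA_d/m_d^2\le6a\delta$ at integers. Beyond the last knot, $F\le\delta$. The number of knots is
$$O\Bigl(d_0+\sum_dm_d\Bigr)=O(d_0+\log H)=O(\delta^{-1/(a+2)}).$$
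The position of a knot, and its value up to $\delta$, take $O(\log\frac1\delta)$ bits. Doing this for every discounted until, and recording the other subformula values up to $\delta$, proves item 3. ∎

### A.3 Proof of Prop. 3.5

Recall that $\alpha\,\mathsf R\,\beta$ means: for every $i$, either $\beta$ holds at $i$ or $\alpha$ holds at some $j<i$. Let $\mathsf R_N$ be the same condition restricted to $i<N$, for a parameter $N$. For real $u$ we define Boolean formulas $[\psi\ge u]$ and $[\psi\le u]$, in negation normal form.

- For atomic $\psi$, use the exact condition.
- Negation exchanges the two comparisons and replaces $u$ by $1-u$.
- The comparison $\ge u$ is pushed through $\wedge,\mathsf X,\mathsf U$. The comparison $\le u$ turns them into $\vee,\mathsf X,\mathsf R$.
- For $\psi=\psi_1\,\mathsf U_\eta\,\psi_2$ and $u>0$, keep the finitely many indices $i$ with $\eta(i)\ge u/2$. Expand the resulting maximum of minima, comparing the operands at distance $i$ with $u/\eta(i)$.
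- For the same $\psi$, let $[\psi\ge u]$ be true for $u\le0$, let $[\psi\le u]$ be false for $u<0$, and put $[\psi\le0]=[\psi_1\le0]\ \mathsf R_N\ [\psi_2\le0]$.

A simultaneous induction gives the following two facts and their duals for $\le$.

1. If $[\psi\ge u]$ holds with $N\ge H(\varepsilon)$, then the value of $\psi$ is at least $u-\varepsilon$.
2. For each $N$ there is $\gamma>0$ such that, on every computation, a value of at least $u-\gamma$ implies $[\psi\ge u]$.

In fact 1, an error is introduced only by $\mathsf R_N$, whose omitted terms are at most $\eta(N)\le\varepsilon$. In fact 2, each discounted operator inspects finitely many indices, so it suffices to scale $\gamma$ by the least discount involved and, if $u>0$, to keep $\gamma<u/2$. For $\mathsf U$, halve $\gamma$ to pass from the supremum to a witness.

Let $\Phi=[\varphi\ge\mathrm{opt}(\mathcal K,\varphi)]$. By fact 2, for every $N$ some path satisfies $\Phi$.

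Following [10], color positions with two colors. Obtain an LTL formula $\Phi'$ by letting each $\mathsf R_N$ range instead over the positions before the second color change. If all maximal monochromatic intervals have length $n$, then $\Phi$ with parameter $2n$ implies $\Phi'$. If they all have length at least $N$, then $\Phi'$ implies $\Phi$ with parameter $N$.

Take a Büchi automaton, with $n$ states, for the colored paths of $\mathcal K$ that satisfy $\Phi'$. It has an accepting run in which all monochromatic intervals have length $n$. Two interval starts with the same color and automaton state, with an accepting state between them, yield an accepting lasso made of whole intervals.

The run on each interval contains a loop. Repeat each such loop $H(\varepsilon)$ more times. The resulting lasso has size $O(H(\varepsilon))$ and satisfies $\Phi$ with $N=H(\varepsilon)$. It is $\varepsilon$-optimal by fact 1. ∎

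### A.4 Proof of Prop. 4.3

Use propositions $p_1,\dots,p_d$, and let $\mathit{all}$ be their conjunction. The formula $\chi$ says that each $p_k$ first holds at positions $0$ and $k+1$, holds infinitely often, and never holds twice in a row. Where $p_k$ holds, impose
$$\mathsf{Len}_{p_k}=\mathsf{Next}_{p_k}\mathsf{Len}_{p_k}.$$
If $\mathit{all}$ holds at the next occurrence of $p_k$, the right side is instead $\mathsf{Next}_{p_k}\mathsf X\,\mathsf{Len}_{p_k}$.

Exactly one computation has slack $0$. It proceeds in rounds $n=1,2,\dots$. In round $n$, the proposition $p_k$ has period $n+k$, and the round lasts
$$\mathrm{lcm}(n+1,\dots,n+d)\ \ge\ \frac{n^d}{\prod_{k<l}(l-k)}$$
steps. A first wrong gap in rounds $1,\dots,n$ violates a rule by at least $\min_{i\le n+d}(\eta(i)-\eta(i+1))=2^{-O(n)}$.

Apply Lem. 4.2 to an automaton that accepts everything. Every $\varepsilon$-optimal path contains a correct round $n$ with $n=\Omega(\log\frac1\varepsilon)$. The positions of that round have distinct tuples of distances to the next occurrences of $p_1,\dots,p_d$. Hence they have distinct suffixes. ∎

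### A.5 Proof of Lem. 4.7

Here $\theta(d)=d^{-a}$. Write $z=z_n$ and $I=[z,e^az]$. Put $b=\lceil n^{1/(a+1)}\rceil$ and $\rho=b^{-a}$. Then $b=o(n)$, $\rho\to0$ and $\rho n\to\infty$.

For large $n$, every $x\in I$ can be written as
$$x=\tfrac12(d^{-a}+\rho x'),\qquad x'\in I,\quad d\in\{1,\dots,\lfloor n/2\rfloor\}.\tag{5}$$
Indeed, we need $d^{-a}\in[2x-\rho e^az,\ 2x-\rho z]$. This interval lies in $[z,2e^az]$ and has length $\Theta(\rho z)$. Its preimage under $d\mapsto d^{-a}$ lies in $[\Omega(n),\lfloor n/2\rfloor]$, where the derivative has magnitude $O(z/n)$. So the preimage has length $\Omega(\rho n)$ and contains an integer.

Let $R=\lceil K(a+1)/a\rceil$. With fresh propositions $s,t_0,\dots,t_{R-1}$, define
$$w^{(R)}=\mathtt{False},\qquad w^{(k)}=\mathsf{Len}_{t_k}\oplus\mathsf{Disc}_s\,w^{(k+1)},\qquad w=w^{(0)}.$$
Iterating (5) from $x$ gives $d_0,\dots,d_{R-1}$. In a word of length $n$, let $s$ hold exactly at $b,2b,\dots,Rb$, and let $t_k$ hold exactly at $kb+d_k$. These positions fit for large $n$.

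The values of $w^{(k)}$ at the positions $kb$ obey recurrence (5), with the last remainder replaced by $0$. The error at position $0$ is therefore at most $\rho^R\le n^{-K}$. ∎

### A.6 Proof of Prop. 4.8

Let $m$ be the least integer with $am>a(r+2)+2r$, and put $\sigma_n=n^{-am}$. Then $m>r+2$ and $am\le r(a+2)+3a$. Take $w$ from Lem. 4.7 with $K=am$. Choose $n_0$ large enough for that lemma and for the estimates below, and so that $n_0^r\ge m$.

In stage $n$, cells are intended to have length $n$, and blocks to have $N=n^r$ cells. Blocks then have length $L=n^{r+1}$.

**Lengths.** The formula $\chi$ requires the first cell to have length $n_0$, all cells to have length at least $n_0$, and all blocks to have at least $m$ cells. It also labels each cell with the parity of its index within its block.

At cell starts, impose $\mathsf{Len}_{\mathit{cell}}=\mathsf{Next}_{\mathit{cell}}\mathsf{Len}_{\mathit{cell}}$. If the next cell starts a stage, the right side is instead $\mathsf{Next}_{\mathit{cell}}\mathsf X\,\mathsf{Len}_{\mathit{cell}}$. At block starts, impose
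$$\mathsf{Len}_{\mathit{block}}=(\mathsf{Disc}_{\mathit{cell}})^{r+1}\,\mathtt{True}.$$
The intended lengths satisfy these rules exactly.

For distinct positive integers $d,d'$ with $d\le L$,
$$|\theta(d)-\theta(d')|\ge L^{-a}-(L+1)^{-a}\ge a(2L)^{-a-1}>\sigma_n,$$
since $am>(a+1)(r+1)$. So slack below $\sigma_n$ forces the intended cell lengths through stage $n$, and then the intended block lengths.

**Reading.** Let $\tau=(\mathsf{Disc}_{\mathit{cell}})^m\,\mathtt{True}$. With the intended lengths, its value is $\sigma_n$ at every cell start of an active block of stage $n$.

Relative to the current cell, call a cell *bad* if its parity differs from the current parity, or if its $p$-bit differs from the current $q$-bit. At each cell start of an active block, impose
$$\mathsf{Min}_{\mathit{start}_2}(\mathit{in}_1\wedge\mathit{cell}\wedge\mathit{bad},\,w)\ \ge\ \mathsf{Min}_{\mathit{start}_2}(\mathit{in}_1\wedge\mathit{cell},\,w)+\tau.\tag{6}$$

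Let $x_j$ be the value of $w$ at the start of cell $j$ of the next block, for $0\le j<N$. Seen from cell $i$ of the current block, this cell contributes
$$c(i,j)=\bigl(n(N+j-i)\bigr)^{-a}x_j.$$
Both minima in (6) also contain the additional term $\theta(2L-in)\ge(2L)^{-a}$.

**Soundness.** Suppose the slack is below $\sigma_n$, and consider an active block $B$ of stage $n$. The left minimum in (6) is strictly greater than the right one. So the right minimum is attained by a cell, and no minimizing cell is bad.

All $x_j$ are positive. Indeed, a cell of weight $0$ would be minimizing for both $i=0$ and $i=1$, and it is bad for one of them.

Choose a minimizing cell $J(i)$ for each $i$. Suppose that $j=J(i)>j'=J(i+1)$. Multiply $c(i,j)\le c(i,j')$ by $c(i+1,j')\le c(i+1,j)$, and cancel the weights. With $A=N+j-i$ and $A'=N+j'-i$, this gives $A(A'-1)\ge A'(A-1)$. Hence $A\le A'$, a contradiction.

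So $J$ is nondecreasing. Its consecutive values have different parities, so it is strictly increasing. As a map from $\{0,\dots,N-1\}$ to itself, it is the identity. Since no minimizing cell is bad, $Q(B)=P(B+1)$.

**Completeness.** Lay out the given tables with the intended lengths. In each stage, also write the last row as the $P$-string of the first inactive block. By Lem. 4.7, we can label cell $j$ of every block so that $x_j$ is within $\sigma_n$ of $z_ne^{aj/N}$.

For the ideal weights $z_ne^{aj/N}$, and with $u=(j-i)/N\in(-1,1)$,
$$c(i,j)=L^{-a}z_n\,e^{ai/N}\Bigl(\frac{e^u}{1+u}\Bigr)^a.$$
We have $u-\ln(1+u)\ge u^2/4$ on $(-1,1)$. So for $j\ne i$,
$$c(i,j)-c(i,i)\ \ge\ \frac{a\,L^{-a}z_n}{4N^2}\ \ge\ \frac a4\,n^{-a(r+2)-2r}\ \ge\ 3\sigma_n.$$
The additional term also exceeds $c(i,i)+3\sigma_n$, because $z_n\to0$ and $\sigma_n=o(L^{-a})$.

The actual weights change each $c(i,j)$ by at most $\sigma_n$. So cell $i$ remains minimizing, with a gap of at least $\sigma_n$. It is not bad, and hence (6) holds with slack $0$. ∎

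### A.7 Proof of Thm. 4.10

**Upper bounds.** Let $\delta$ be a sufficiently small fixed rational multiple of $\varepsilon$, and truncate all discounted untils at $H$. The modified value of each subformula $\psi$ lies in the set $V(\psi)$ of A.2, and it differs from the true value by $O(\delta)$. So a lasso that maximizes the modified value of $\varphi$ is $\varepsilon$-optimal. The sets $V(\psi)$ consist of rationals and can be computed in time polynomial in $H$.

Form a graph whose vertices record $H$ consecutive states of a path, with guessed values in $V(\psi)$ for all subformulas at these positions. Edges shift the window and check the defining equations at its first position, using (3) for $\mathsf U$. For each undiscounted until, require $y_t=z_t$ infinitely often.

The correct values meet this requirement. This follows from the existence of settling positions in A.1, since there are only finitely many values. Conversely, the last argument of A.1, with $\delta=0$, shows that the requirement and (3) force correct values.

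It remains to find an accepting lasso of this generalized Büchi graph with the greatest initial value of $\varphi$. Savitch's procedure finds and prints one in space polynomial in $H$ and the input size. This proves the upper bounds in cases 2 and 3, where $H=O(\log\frac1\varepsilon)$ and $H=O(1/\varepsilon)$.

In case 1, replace truncation by the equation
$$z_t=\max\{y_t,\min\{x_t,\kappa(z_{t+1})\}\},$$
where $\kappa(v)=\lambda v$ if $\lambda v>\delta$, and $\kappa(v)=0$ otherwise. The map $\kappa$ is monotone, its $H$-th iterate is zero, and $|\kappa^i(v)-\lambda^iv|\le\delta$ for all $i$. Unfolding shows that the equation has a unique solution. This solution lies in $V(\psi)$ and is within $\delta$ of the discounted until of the sequences $x,y$.

All equations now involve only two consecutive positions. So a vertex needs to record only one position, and the graph has $|W|H^{O(1)}$ vertices. This gives polynomial time.

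**Lower bounds.** For the functions in cases 2 and 3 we have, respectively,
$$\Delta(i)=\tfrac14\,6^{-i-1}\qquad\text{and}\qquad\Delta(i)=\frac1{i(i+2)(i+1)^2}.$$
Let $S$ be the copier of Thm. 4.6. Its sensitivity is $\sigma_n=\frac146^{-6n-1}$ in the first case, and $\sigma_n\ge(6n+1)^{-4}$ in the second. The fixed formula is $\varphi_S$.

Take a deterministic machine with one semi-infinite tape that halts on all inputs and uses polynomial space in case 2, or exponential space in case 3. Encode configurations with a fixed number of bits per tape square, padding with zeros. Call a configuration *final* if it is halting or if its head is on the last available square. A final configuration is its own successor.

For an input $x$, the automaton $\mathcal A_x$ guesses a verdict in its first transition and remembers it. It checks nothing in stages whose first block is too short to hold the initial configuration on $x$. In every other stage it checks that:

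- the first active block has the initial configuration as $P$;
- in each active block, $Q$ is the successor of $P$;
- in the last active block, $Q$ is final and, if halting, agrees with the guessed verdict.

This automaton can be constructed in polynomial time. By completeness of the copier, it accepts a computation with slack $0$, using the correct verdict.

Choose $n\ge n_0$, linear in the space bound, so that the machine never reaches the last square at width $n$. Choose a positive rational $\varepsilon<\sigma_n/4$ with polynomially many bits, which is possible in both cases.

By Lem. 4.2 and soundness, stage $n$ of every $\varepsilon$-optimal path of $\mathcal K_{\mathcal A_x}$ displays the true run on $x$ up to its halting configuration. The verdict recorded in the first state of that path is therefore correct. ∎
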